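# Limits of the Power-Tail Principle: An Arithmetic Dichotomy for Memoryless Polynomial Backoff with Slot Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Jiang presented the power tail of the per-packet backoff as a basic principle of 802.11. In their fixed point model, every window sequence whose throughput survives as the population $N$ grows must pay with infinite variance. That model sets aside a rule which they describe: a backoff slot is reused after a collision, so colliders that draw a zero counter retransmit while the other nodes stay frozen. We show that the tradeoff fails once this rule is restored.

We analyze the exact Markov chain of $N$ saturated nodes with slot reuse, geometric counters, no retry limit, and nondecreasing windows $W_k=(ak)^d(1+O(k^{-\rho}))$, $W_0>1$. The throughput stays bounded away from zero if $1/d$ is an integer and $ad<1$. It decays at least polynomially if $1/d$ is not an integer or if $ad>1$. When $1/d$ is an integer, the per-packet backoff obeys a stretched-exponential tail bound on the scale $N^{1+d+\epsilon}$, and the exponent $1+d$ is optimal. In particular, linear backoff with slope below one combines constant throughput with finite moments of all orders.

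## I. Introduction

A backoff rule should keep the channel useful for any number of nodes, and it should keep each node's delay under control. Exponential backoff with unlimited stages meets the first requirement in the usual fixed point analysis [1]–[3]. Cho and Jiang [4] examined the second. Their *power-tail principle* asserts that the per-packet backoff $\Omega$, the sum of the counters drawn for a packet, has a Pareto-type tail. From it they derive long-range dependence and poor short-term fairness.

Later work indicates that other windows do not help. Bi and Zhang [5] and Sun and Dai [6] showed, with decoupled nodes, that polynomial windows restore finite moments but drive the throughput to zero. Indeed, within the fixed point model, nonvanishing throughput forces infinite variance for every window sequence (Observation 1).

However, [4, Section IV-B] describes a feature that the fixed point model omits. Counters run only in idle slots, so a slot that carries a success or a collision is used again by those transmitters whose new counter is zero. The same rule appears in the model of Foh and Tantra [7]. In [4] it is removed by assuming continuous counters, at what is presented as a cost in accuracy.

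**Q1:** *"With slot reuse, does nonvanishing throughput still force a power tail?"* (to be answered in Theorems 2 and 3)

Slot reuse turns each collision into a short leader election of the kind studied by Prodinger [8]. The coins in this election are set by the backoff stages, which in turn depend on earlier elections.

**Q2:** *"For which polynomial windows does this feedback sustain the throughput?"* (to be answered, apart from a boundary case, in Theorems 1 and 2)

Finite moments are of little use if the delay scale grows too fast with the population.

**Q3:** *"How long does it take to serve every node?"* (to be answered for integer $1/d$ in Corollary 1)

The closest analyses without decoupling that we know are those of Barletta and Borgonovo [9] and of Combes, Mathieu and Bonald [10]. They treat the recurrence of exponential backoff with geometric counters and no slot reuse. The instability theorem of Goldberg and Lapinskas [11] concerns arriving nodes without carrier sensing, and does not apply here.

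### A. Contributions of this work

Under assumptions A.1–A.4 below, and with no decoupling assumption, we prove the following.

- **Arithmetic dichotomy.** Windows growing like $(ak)^d$ sustain a constant throughput if $1/d$ is an integer and $ad<1$ (Theorem 2). They fail to do so if $1/d$ is not an integer or $ad>1$ (Theorem 1).
- **No power tail.** For integer $1/d$, the tail of $\Omega$ is at most stretched-exponential beyond the scale $N^{1+d+\epsilon}$. The exponent $1+d$ cannot be lowered (Theorem 3).

For example, $W_k=16+k/2$ and $W_k=16+\sqrt k$ sustain the throughput. The windows $16+2k$, $16+(k/2)^{0.99}$ and $16+(k/2)^{1.01}$ do not.

Two restrictions matter. Our counters are geometric, as in the rules that open [4, Section II], whereas the standard uses uniform ones. Also, we take slot reuse as stated in [4]. Tinnirello, Bianchi and Xiao [12] point out that the standard's ACK timeout blocks the slot following a collision, so our theorems are not claims about deployed equipment.

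Section II gives the model and Section III its balance relations. Sections IV and V prove the two parts of the dichotomy. Section VI treats delay and fairness.

## II. The Backoff Model Revisited

### A. Basic Operation with Slot Reuse

**A.1** There are $N\ge2$ saturated nodes in one cell and no retry limit. A collision raises the stage of each participant by one. A success resets the sender's stage to $0$.

**A.2** On entering stage $k$, a node draws an independent counter $B_k$ with $\mathsf P[B_k=n]=q_k(1-q_k)^n$, $n\ge0$, where $q_k=1/W_k$.

**A.3** A backoff slot consists of *rounds*. In each round, the nodes with counter zero transmit and draw new counters. The first idle round ends the slot, and only then are the counters decremented.

**A.4** The windows do not depend on $N$. They satisfy $1<W_0\le W_1\le\cdots$ and $W_k=(ak)^d(1+O(k^{-\rho}))$ for some $a,d,\rho>0$.

The stages $(k_1,\dots,k_N)$ at the starts of slots form a Markov chain. In each slot, node $i$ independently draws a *depth* $R_i$, the number of rounds in which it would transmit if all its attempts collided:
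$$\mathsf P[R_i\ge j]=\pi_j(k_i),\qquad \pi_j(k):=q_kq_{k+1}\cdots q_{k+j-1}.$$
Node $i$ *wins* if $R_i>\max_{j\ne i}R_j$. The winner, if there is one, moves to stage $0$. Every other node $j$ moves to $k_j+R_j$.

A win delivers $1/(1-q_0)$ packets on average. The number of collision rounds is the second largest depth. If $S_N$ is the stationary probability that a slot has a winner, the mean per-packet backoff is $\bar\Omega=(1-q_0)N/S_N$.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend on the windows and on parameters declared fixed, but never on $N$ or the state. We write $\mathsf P_x,\mathsf E_x$ for the chain started at $x$. For the chain, $\mathsf P,\mathsf E$ refer to stationarity.

Given $R\ge j$, the excess $R-j$ is dominated by a geometric variable with ratio $q_0$. Hence, for fixed $j$ and $h$, a depth drawn at stage $k$ satisfies
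$$\mathsf E[(1+R)^h;\,R\ge j]\le C\pi_j(k).\tag{1}$$

### B. What the Fixed Point Equation Predicts

The following form of the tradeoff in [5], [6] is included for comparison.

**Observation 1.** Consider the fixed point equation of [4] with infinitely many stages and arbitrary mean counters $\beta_k$. If $\bar\Omega=O(N)$, then for every $h>1$ we have $\mathsf E[\Omega^h]=\infty$ for all large $N$.

*Proof.* The equation reads $\bar\Omega=\sum_k\beta_k\gamma^k$ and $(N-1)/\bar\Omega=-(1-\gamma)\ln(1-\gamma)$. Thus $\bar\Omega\to\infty$, while $\gamma$ stays in a compact subset of $(0,1)$. So $\gamma$ tends to the radius of convergence $\gamma_*\in(0,1)$ of the series. By Jensen's inequality, $\mathsf E[\Omega^h]\ge\sum_k\beta_k^h\gamma^k$, and this series has radius $\gamma_*^h<\gamma_*$. ∎

## III. Backoff Analysis

Put $r:=\lceil1/d\rceil$, so that $(r-1)d<1\le rd$. Let $n_k$ be the number of nodes in stage $k$. Let $w_i$ be the probability, given the state, that node $i$ wins.

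A *run* of a node is the stretch from one of its wins to the next. Its *free trajectory* is the path it would follow if it never won, a device going back to [13], [14].

**Lemma 1 (Stationarity).** The chain has a unique stationary law. This law is exchangeable, has finite moments of all orders, and satisfies
$$q_k\,\mathsf E n_k\le S_N.\tag{2}$$
The throughput, meaning the long-run fraction of rounds that carry a success, lies between $cS_N$ and $CS_N$.

*Proof.* The zero state is accessible from every state, and $w_i\ge q_{k_i}(1-q_0)^{N-1}$. For fixed $h>\max(1,d)$, (1) bounds the drift of $k_i^h$ by
$$q_{k_i}\{C(1+k_i)^{h-1}-(1-q_0)^{N-1}k_i^h\}.$$
Foster's criterion for $\sum_ik_i^h$ gives existence, uniqueness and finite moments of order $h-d$. Uniqueness gives exchangeability.

Runs begin at rate $S_N$, and a run draws a positive depth at stage $k$ at most once. This proves (2).

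A slot has at most $r+1+\sum_i(R_i-r-1)^+$ collision rounds. By (1) and (2), the mean of the sum is at most $C\sum_k\pi_{r+1}(k+1)$, which is finite because $(r+1)d>1$. So the mean number of rounds per slot lies between $1$ and $C$. ∎

Call a win *shallow* if the winner's depth is at most $r$. Define
$$\mu:=\sum_i\pi_r(k_i),\qquad I:=\prod_i(1-\pi_r(k_i)),\qquad \varrho:=\Big(1+\frac{\mu}{1-q_0}\Big)I.$$
A shallow win requires that at most one node have depth $\ge r$, so its probability is at most $\varrho$. We also have
$$w_i\ge\pi_r(k_i)I,\qquad e^{-C\mu}\le I\le\varrho\le C\sqrt I\le Ce^{-\mu/2}.\tag{3}$$

**Lemma 2 (The First $r$ Rounds Are Jammed).** $\mathsf E\varrho\le CN^{-c}$.

*Proof.* Let $\phi(k)=(1+k)^{rd}$. Balancing the increments of $\phi(k_1)$ in stationarity and using (1) gives
$$\mathsf E[w_1\phi(k_1)]\le S_N/N+C\,\mathsf E(1+k_1)^{(r-1)d-1}.$$
By (3), the left side is at least $c\,\mathsf EI$. The last exponent is negative, and (2) gives $\mathsf P[k_1\le K]\le CK^{1+d}/N$. Taking $K=N^{1/(2+2d)}$ yields $\mathsf EI\le CN^{-c}$. Now use $\varrho\le C\sqrt I$. ∎

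**Lemma 3 (Surviving Runs).** Let $P_K=\prod_{j=1}^K(1-\pi_r(j))$. For $0\le k\le K$,
$$\sum_{j=k}^{k+r-1}q_j\,\mathsf En_j\ \ge\ S_NP_K-\mathsf E\varrho .$$

*Proof.* A positive depth drawn at stage $j$ exceeds $r$ with probability $\pi_r(j+1)$. So, with probability at least $P_K$, a free trajectory draws no depth above $r$ at any stage below $K$. Such a run either ends in a shallow win or visits a stage in $[k,k+r)$, where it eventually draws a positive depth. The left side is the rate of these draws. Runs begin at rate $S_N$, and shallow wins occur at rate at most $\mathsf E\varrho$. ∎

## IV. Asymptotic Analysis: When the Throughput Vanishes

The following heuristic explains the role of integers. A packet that has waited $t$ slots is near stage $t^{1/(1+d)}$, so it reaches round $j$ with probability of order $t^{-jd/(1+d)}$. Exponential backoff attempts at a rate of order $1/t$. Polynomial backoff reproduces that rate in round $j=1+1/d$, if such a round exists.

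### A. A Contention Forecast

Suppose that $d=1/r$. Define
$$\sigma:=\frac1{r+1},\qquad b:=\frac{r\sigma}{a},\qquad f(k):=\sum_{j<k}(W_j-1).$$
Then $ad<1$ is equivalent to $b>\sigma$. By A.4,
$$1+f(k)\asymp(1+k)^{1+d},\qquad f(k)\,\pi_{r+1}(k)=b+O((1+k)^{-c}).\tag{4}$$

We regard $f_i:=f(k_i)$ as the age of node $i$. For integers $y\ge1$, put
$$V_y:=\sum_i\frac1{f_i+y},\qquad \theta:=b\prod_i(1-\pi_{r+1}(k_i)).$$
Here $\theta/b$ is the probability that no depth exceeds $r$. The sum $V_y$ forecasts the contention in round $r+1$ after $y$ slots without a win. From (4),
$$be^{-CV_1}\le\theta\le be^{-cV_1},\qquad c\,y^\sigma V_y\le\mu\le C\sum_{z=1,2,4,\dots}z^\sigma V_z.\tag{5}$$
The bounds on $\mu$ hold term by term, since $\pi_r(k_i)\asymp(1+f_i)^{\sigma-1}$.

**Lemma 4 (Growth of the Forecast).** Suppose $d=1/r$. Let $V$ be the value of $V_{y+1}$ in state $x$, and let $V'$ be the value of $V_y$ one slot later. Put $\eta_y=Cy^{-1-c}$, with suitable constants.

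(a) $\mathsf E_xV'\le e^{\theta/y+\eta_y}V+Cy^{-7/4}+\varrho/y$.

(b) There is a variable $\underline V$ with $0\le\underline V\le V'$ such that
$$\mathsf E_x\underline V\ge e^{\theta/y-\eta_y}V-Cy^{-7/4},\qquad \mathrm{Var}_x\,\underline V\le CV/y^2.$$

(c) $\mathsf E_x(V-V')^+\le CV^{1/2}y^{-5/4}$.

(d) For fixed $p\ge2$,
$$\mathsf E_xV'^p\le(1+p\theta/y+Cy^{-1-c})V^p+Cy^{-1-(p-1)\sigma}.$$

The proof is in the Appendix.

### B. Vanishing Throughput

**Theorem 1 (Arithmetic Dichotomy: First Part).** Assume A.1–A.4. If $1/d$ is not an integer, or if $ad>1$, then $S_N\le CN^{-c}$.

*Proof.* If $1/d$ is not an integer, then $rd>1$, so $P_\infty>0$. Letting $k=K\to\infty$ in Lemma 3 gives $S_NP_\infty\le\mathsf E\varrho$, and Lemma 2 applies.

Now let $d=1/r$ and $b<\sigma$. Fix $p\ge2$ with $\sigma':=(1-1/p)\sigma>b$. Take stationary expectations in Lemma 4(d), using $\theta\le b$, and iterate from a scale $Y$ down to $y$. Since $V_Y\le N/Y$ and $b<1$, the boundary term vanishes as $Y\to\infty$. Hence
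$$\mathsf EV_y^p\le C\sum_{z\ge y}(z/y)^{pb}z^{-1-p\sigma'}\le Cy^{-p\sigma'}.$$

Take $y=\lceil f(K)\rceil$ with $K\ge1$. Multiply Lemma 3 by $W_k$ and sum over $k\le K$. Since $W_kq_j\le1$ for $j\ge k$, and $\sum_{k\le K}W_k\ge y$, we get
$$S_NP_K-\mathsf E\varrho\le\frac ry\sum_{j<K+r}\mathsf En_j\le C\,\mathsf EV_y\le Cy^{-\sigma'}.$$
Also $\pi_r(j)=1/(aj)+O(j^{-1-c})$, so $P_K\ge cK^{-1/a}\ge cy^{-b}$. Thus $S_N\le Cy^b(y^{-\sigma'}+N^{-c})$. Choose $K$ to be a small power of $N$. ∎

## V. Multi-Scale Analysis: When the Throughput Survives

From here on $d=1/r$. We show that the mean of $\theta$ is asymptotically at most $\sigma$, whereas vanishing throughput would push it to $b$.

Write $\theta(t)$, $\mu(t)$ and so on for the values at the start of slot $t$. Put $\bar\theta_n=n^{-1}\sum_{t<n}\theta(t)$.

We use Pliss's lemma [15] in the following form. For reals $z_0,\dots,z_{n-1}$, call $t$ a *record* if $\sum_{s=u}^tz_s\ge0$ for all $0\le u\le t$. Then
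$$\Big(\sum_{t<n}z_t\Big)^+\le\sum_{t\text{ a record}}z_t.\tag{6}$$
Indeed, the running maximum of the partial sums increases only at records, and by at most $z_t$.

### A. A Crowd Fills Round $r+1$

**Lemma 5.** For every state $x$, every $n\ge1$ and every $0<\vartheta\le3/5$,
$$\mathsf E_x(\bar\theta_n-\vartheta)^+\le C\vartheta^{-1}\big(n^\vartheta V_n(0)\big)^{-1/2},$$
where $C$ does not depend on $\vartheta$.

*Proof.* Fix $t<n$ and put $Y=t+1$. Let $\mathcal R_t$ be the event that $t$ is a record of $\theta(s)-\vartheta$. For $0\le s\le t$, set
$$v_s=V_{Y-s}(s),\qquad \Pi_s=\exp\sum_{u<s}\Big(\frac{\theta(u)}{t-u}-\eta_{t-u}\Big),\qquad M_s=\frac{v_s}{\Pi_s}.$$

On $\mathcal R_t$, the sums $D_y=\sum_{j=0}^y(\theta(t-j)-\vartheta)$ lie in $[0,b(y+1)]$. Summation by parts gives $\sum_{y=Y-s}^t(D_y-D_{y-1})/y\ge-b$. Therefore, on $\mathcal R_t$,
$$\Pi_s\ge c_0\big(Y/(Y-s)\big)^\vartheta\qquad(0\le s\le t).\tag{7}$$

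Let $\tau$ be the first $s<t$ for which (7) fails at $s+1$, and let $\tau=t$ if there is none. This is a stopping time, because $\Pi_{s+1}$ is known at time $s$. For $s<\tau$, Lemma 4(b) shows that $M_{s+1}$ dominates a nonnegative variable with conditional mean at least $M_s-\epsilon_s$ and conditional variance at most $M_s\epsilon_s$, where
$$\epsilon_s=CY^{-\vartheta}(t-s)^{\vartheta-7/4},\qquad \sum_s\epsilon_s\le CY^{-\vartheta}.$$

Put $h=(v_0Y^\vartheta)^{1/2}$ and $\kappa=hY^{-\vartheta}$. We claim that $\mathsf P_x[\mathcal R_t]\le C/(\vartheta h)$. The claim is trivial for bounded $h$, so we may assume that all $\epsilon_s\le\kappa/2$.

A positive variable $X$ with mean $m$ satisfies
$$\mathsf E\frac1X=\frac1m+\mathsf E\frac{(X-m)^2}{m^2X}.\tag{8}$$
Apply this to the dominated variable plus $\kappa$, whose mean is at least $(M_s+\kappa)/2$. It follows that, before $\tau$, the conditional mean of $\kappa/(M_s+\kappa)$ increases by at most $6\epsilon_s/\kappa$ per step. Hence
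$$\mathsf E_x\frac{\kappa}{M_\tau+\kappa}\le\frac{\kappa}{v_0}+\frac{CY^{-\vartheta}}\kappa\le\frac Ch.$$

On $\mathcal R_t$ we have $\tau=t$ and $\theta(t)\ge\vartheta$, so $v_t\le C/\vartheta$ by (5). Then (7) gives $M_t\le C\kappa/\vartheta$, and so $\kappa/(M_\tau+\kappa)\ge c\vartheta$. This proves the claim.

Finally, $v_0\ge V_n(0)$. Sum the claim over $t<n$ and apply (6), using $\theta\le b$. ∎

**Lemma 6.** Fix $\sigma<\vartheta\le3/5$. If $\mu\ge L\ge1$ in state $x$, then
$$\mathsf P_x[\bar\theta_n\ge\vartheta\text{ for all }n\le N^{1+d}]\le CL^{-1/2}.$$
Consequently, $\limsup_{N\to\infty}\mathsf E\theta\le\sigma$.

*Proof.* Put $\delta=(\vartheta-\sigma)/2$. In the last sum of (5), the scales above $N^{1+d}$ contribute at most $C$, because $V_z\le N/z$ and $(1+d)(1-\sigma)=1$. So, for large $L$, some dyadic $n\le N^{1+d}$ has $n^{\sigma+\delta}V_n\ge cL$. Apply Lemma 5 with parameter $\sigma+\delta$, and then Markov's inequality. For bounded $L$ the bound is trivial.

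Now apply (6) in reversed time to $\theta(t)-\vartheta$ on a long stationary interval. Letting its length tend to infinity gives
$$\mathsf E\theta-\vartheta\le b\big(\mathsf P[\mu<L]+CL^{-1/2}\big).$$
By (3) and Lemma 2, $\mathsf P[\mu<L]\to0$. Let $N\to\infty$, then $L\to\infty$, then $\vartheta\downarrow\sigma$. ∎

### B. Round $r+1$ Does Not Jam

**Lemma 7.** For all $N$ and all $y\ge2$, $\ \mathsf P[V_y\ge y^{-\sigma/8}]\le C(\ln y)^{-1/2}$.

*Proof.* We may assume that $y$ is large. Put
$$\nu_*=\frac\sigma4,\qquad Z_y=V_y^2+y^{-2\nu_*},\qquad \nu_y=-\frac{\ln Z_y}{2\ln y}\le\nu_*.$$
We show that the mean of $\nu_y^+$ barely decreases as the scale descends.

**Step 1: One slot.** Let $Z$ be $Z_{y+1}$ before a slot, and let $Z'$ be $Z_y$ after it. Lemma 4(d) with $p=2$, together with $Z\ge cy^{-\sigma/2}$, gives
$$\mathsf E_xZ'\le Z+\frac2y\big(\theta V^2+\nu_*(Z-V^2)\big)+Cy^{-1-c}Z.\tag{9}$$
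Lemma 4(c) gives $\mathsf E_x(Z-Z')^+\le CZ^{3/4}y^{-5/4}\le CZ/y$. Hence $\mathsf E_x|Z'-Z|\le CZ/y$.

**Step 2: One block.** Let $n=\lceil y/\ln y\rceil$, $z=y+n$ and $\ell=\ln z$. Follow $Z_{z-s}(s)$ for $0\le s\le n$. By Step 1, this quantity and its two summands each stay within $CZ_z(0)n/y$ of their initial values in $L^1$. Summing (9), with $\omega=V_z(0)^2/Z_z(0)$, we obtain
$$\mathsf E_xZ_y(n)\le Z_z(0)\Big[1+\frac{2n}y\Big(\omega\,\mathsf E_x\bar\theta_n+(1-\omega)\nu_*+\frac C\ell\Big)\Big].\tag{10}$$

Write $\nu=\nu_z(0)$ and $V_z(0)=z^{-\xi}$. Then $\omega=z^{-2(\xi-\nu)}$ and $1-\omega=z^{-2(\nu_*-\nu)}$. So both $\omega(\xi-\nu)$ and $(1-\omega)(\nu_*-\nu)$ lie in $[0,1/\ell]$.

If $\xi\le1/2$, apply Lemma 5 with $\vartheta=\xi^++\ell^{-1/2}$. Since $n^\vartheta V_n(0)\ge ce^{\sqrt\ell}/\ell$, it gives $\mathsf E_x\bar\theta_n\le\xi^++C\ell^{-1/2}$. If $\xi>1/2$, then $\omega\le z^{-3/4}$. In both cases,
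$$\omega\,\mathsf E_x\bar\theta_n+(1-\omega)\nu_*\le\nu^++C\ell^{-1/2}.$$

Let $\Delta=\ln(z/y)$, so that $n/y\le\Delta(1+C/\ell)$. If $\nu\ge0$, Jensen's inequality in (10) gives
$$(\ln y)\,\mathsf E_x\nu_y(n)\ge\nu\ell-\Delta(\nu+C\ell^{-1/2})=\nu\ln y-C\Delta\ell^{-1/2}.$$
Therefore $\mathsf E_x\nu_y^+(n)\ge\nu_z^+(0)-C\Delta\ell^{-3/2}$. This also holds trivially when $\nu<0$.

**Step 3: All scales.** Take stationary expectations and iterate along $y\mapsto y+\lceil y/\ln y\rceil$. The errors sum to at most $C\int_{\ln y}^\infty\ell^{-3/2}\,d\ell$. For fixed $N$, $\nu_z\to\nu_*$ uniformly as $z\to\infty$, because $V_z\le N/z$. Thus
$$\mathsf E(\nu_*-\nu_y^+)\le C(\ln y)^{-1/2}.$$
Finally, $V_y\ge y^{-\nu_*/2}$ implies $\nu_y^+\le\nu_*/2$. Markov's inequality completes the proof. ∎

**Theorem 2 (Arithmetic Dichotomy: Second Part).** Assume A.1–A.4. If $1/d$ is an integer and $ad<1$, then $\inf_NS_N>0$. Equivalently, $\bar\Omega=\Theta(N)$.

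*Proof.* Each $S_N$ is positive. Suppose that $S_N\to0$ along a sequence $N\to\infty$, and fix $y$. By (2), the probability that some node has $f_i<y$ tends to zero. When all $f_i\ge y$, we have $V_1\le2V_y$. Lemma 7 and (5) then give, along the sequence,
$$\liminf\mathsf E\theta\ge b\exp(-Cy^{-\sigma/8})\big(1-C(\ln y)^{-1/2}\big).$$
Letting $y\to\infty$ gives $\liminf\mathsf E\theta\ge b>\sigma$, contrary to Lemma 6. ∎

**Remark 1.**

**R1.1** [Answer to **Q2**] Theorems 1 and 2 decide every sequence in A.4 except those with $a=1/d\in\mathbb N$. The answer does not depend on $W_0$.

**R1.2** Slot reuse is essential. Without it, depths are capped at one. The proof of Lemma 2 with $r=1$ then works for every $d$, and every win is shallow. So $S_N\le CN^{-c}$, in agreement with [5], [6].

## VI. Short-Term Fairness Analysis

Round $r$ is almost always jammed. The next lemma shows that it nevertheless opens often enough to serve the oldest packets.

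**Lemma 8.** Fix $\sigma<\vartheta\le3/5$ and put $T=\lceil N^{1/(1-\vartheta)}\rceil$. For all large $N$ and every state $x$,
$$\mathsf P_x\Big[\sum_{t<T}\varrho(t)\ge N\Big]\ge\frac12.$$

*Proof.* Let $\mathcal E$ be the complementary event, and put $\vartheta'=(\sigma+\vartheta)/2$. Call a time $t<T$

- *rich* if $\sum_{s=t}^u(\theta(s)-\vartheta')\ge0$ for all $t\le u<T$;
- *poor* if $\sum_{s=u}^t(\vartheta-\theta(s))\ge0$ for all $0\le u\le t$.

Adding two applications of (6) shows that at least $cT$ times are rich or poor. We count these times according to whether $\mu(t)\ge L$.

On $\mathcal E$, at most $e^{CL}N$ times have $\mu(t)<L$, by (3). By Lemma 6, the expected number of rich times with $\mu(t)\ge L$ is at most $N^{1+d}+CTL^{-1/2}$.

For poor times, fix $t$ and $y$. Put $v_s=V_{y+t-s}(s)$ and $y_s=y+t-s-1$. By Lemma 4(a), we can write
$$v_{s+1}=X_{s+1}(A_sv_s+e_s),\qquad A_s=e^{\theta(s)/y_s+\eta_{y_s}},\qquad e_s=Cy_s^{-7/4}+\frac{\varrho(s)}{y_s},$$
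where $X_{s+1}\ge0$ has conditional mean at most one. If $t$ is poor, summation by parts gives
$$\prod_{s<u<t}A_u\le C(y_s/y)^\vartheta\qquad(-1\le s<t).$$

On $\mathcal E$, we may replace $\varrho(s)$ by the adapted variable $\tilde\varrho(s)=\varrho(s)\mathbf 1\{\sum_{u\le s}\varrho(u)<N\}$, whose sum never exceeds $N$. Unroll the recursion, insert the bound on the products of the $A_u$, and then average the $X_u$. This gives
$$\mathsf E_x[V_y(t);\,\mathcal E,\ t\text{ poor}]\le Cy^{-\vartheta}\Big(N(t+1)^{\vartheta-1}+1+\sum_{s<t}(t-s)^{\vartheta-1}\,\mathsf E_x\tilde\varrho(s)\Big).$$
Multiply by $y^\sigma$, and sum over dyadic $y$ and over $t<T$. By (5),
$$\sum_{t<T}\mathsf E_x[\mu(t);\,\mathcal E,\ t\text{ poor}]\le C(T+NT^\vartheta)\le CT.$$

Combining the three counts, we obtain
$$cT\,\mathsf P_x[\mathcal E]\le e^{CL}N+N^{1+d}+CTL^{-1/2}+CT/L.$$
Since $N^{1+d}=o(T)$, choosing first $L$ and then $N$ large gives $\mathsf P_x[\mathcal E]\le1/2$. ∎

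**Theorem 3 (No Power Tail).** Assume A.1–A.4, with $1/d=r$ an integer and any $a>0$. For every $\epsilon>0$ there are $C,c>0$ such that, for all $N$ and $t$, the stationary per-packet backoff satisfies
$$\mathsf P[\Omega>t]\le C\exp\Big\{-c\Big(\frac t{N^{1+d+\epsilon}}\Big)^{1/(r+1)}\Big\}.\tag{11}$$
The statement is false if $1+d+\epsilon$ is replaced by any number below $1+d$.

*Proof.* Put $H=N^{1+d+\epsilon}$. Fix $\vartheta$ in Lemma 8 with $1/(1-\vartheta)\le1+d+\epsilon\sigma/2$. Then $T\le2H$ and $T(\ln N)/N\le CH^\sigma$. We may assume that $t\ge2H$ is an integer.

In a block of $T$ slots, those with $\mu\ge2\ln T$ contribute at most $C$ to $\sum\varrho$, by (3). In the other slots, $\varrho\le CI\ln N$. So, from any state, a block has $\sum I\ge cN/\ln N$ with probability at least $1/2$. For bounded $N$ this follows from $I\ge(1-q_0)^N$. Among $m=\lfloor t/T\rfloor$ successive blocks, at least $m/4$ have this property, except with probability $e^{-m/8}$.

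Let $K=\lceil C_1t^{1-\sigma}\rceil$. To reach stage $2K$ within $t$ slots, a free trajectory needs $B_K+\dots+B_{2K-1}\le t$. These counters are independent, and each is at least $W_K/2$ with probability at least $c$. Since $KW_K\ge cC_1^{1+d}t$, a large fixed $C_1$ gives
$$\mathsf P[\text{a free trajectory reaches }2K\text{ within }t\text{ slots}]\le e^{-cK}.\tag{12}$$

Consider a run of node 1. While its stage is below $2K$, (3) gives $w_1\ge cI/K$. The process
$$\mathbf 1\{\text{node 1 wins none of the first }s\text{ slots}\}\,\exp\sum_{u<s}w_1(u)$$
is a supermartingale. A positive $\Omega$ is the length of a run, so
$$\mathsf P[\Omega>t]\le e^{-m/8}+e^{-cK}+\exp\Big(-\frac{cmN}{K\ln N}\Big).$$
Each term is at most $\exp(-c(t/H)^\sigma)$, which proves (11).

For optimality, decompose according to each node's last win before a given interval of $t$ slots. This gives
$$\mathsf P[\text{some node wins none of these }t\text{ slots}]\le C\sum_{u\ge t}\mathsf P[\Omega>u].\tag{13}$$
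Suppose that (11) held with exponent $1+d-\delta$, where $0<\delta<1$. Take $t=\lceil N^{1+d-\delta/2}\rceil$. By (12) and (13), except with probability $Ce^{-N^c}$, all stationary stages are below $2K\le CN^{1-\delta/4}$. In that event $\mu\ge cN^{\delta/4}$. Hence $\mathsf E\varrho\le Ce^{-N^c}$ by (3). But Lemma 8 gives $\mathsf E\varrho\ge N/(2T)$, a contradiction. ∎

**Corollary 1 (Fairness Horizon).** Under the assumptions of Theorem 3, fix $\epsilon>0$. In stationarity, with probability at least $1-Ce^{-N^c}$, every node is served within a given interval of $\lceil N^{1+d+\epsilon}\rceil$ slots.

*Proof.* Insert (11), with $\epsilon/2$ in place of $\epsilon$, into (13). ∎

**Remark 2.**

**R2.1** [Answer to **Q1**] For $W_k=W_0+k/2$, Theorems 2 and 3 give $\bar\Omega=\Theta(N)$ and finite moments of every order for every $N$. Thus Observation 1 does not extend to the model with slot reuse. The infinite variance from which [4] derives long-range dependence is absent.

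**R2.2** [Answer to **Q3**] A slot has at most one winner, so serving all nodes takes at least $N$ slots. The windows $W_0+(k/2)^{1/r}$ come within a factor $N^{1/r+\epsilon}$ of this bound. Their throughput is bounded below by a constant that depends on $r$ and $W_0$.

## VII. Concluding Remarks

In the fixed point model, infinite variance accompanies every window sequence with nonvanishing throughput. This extension of the power-tail principle does not survive slot reuse. With geometric counters, windows growing like $(ak)^{1/r}$, for an integer $r$ and $a<r$, keep a constant throughput and a stretched-exponential bound on the delay tail. Moving the exponent off the reciprocals of the integers destroys the throughput.

Three matters remain open: the boundary $a=r$, the limiting value of the throughput, and the extension to uniform counters. Our constants are not explicit, so the theorems do not identify the population at which the dichotomy becomes visible.

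## Appendix: Proof of Lemma 4

All expectations are taken from the given state. Put $F_i=f(k_i+R_i)$. Then $V'=A+G$, where
$$A=\sum_i\frac1{F_i+y},\qquad G=\sum_i\mathbf 1\{i\text{ wins}\}\frac{F_i}{y(F_i+y)}\le\frac1y.$$

**Step 1: Aging.** The age has exactly unit drift, because
$$\mathsf E(F_i-f_i)=\sum_{j\ge0}\pi_{j+1}(k_i)(W_{k_i+j}-1)=\sum_{j\ge0}\big(\pi_j(k_i)-\pi_{j+1}(k_i)\big)=1.$$
By (1) and (4), $\mathrm{Var}\,F_i\le CW_{k_i}\le C(1+f_i)^{1/2}$.

The variable $X=F_i+y$ has mean $m=f_i+y+1$ and satisfies $X\ge m/2$. By (8), $0\le\mathsf E(1/X)-1/m\le Cm^{-5/2}$. Also $\mathrm{Var}(1/X)\le4\,\mathrm{Var}(X)/m^4\le Cm^{-7/2}$. Summing over the independent nodes gives
$$V\le\mathsf EA\le(1+Cy^{-3/2})V,\qquad \mathrm{Var}\,A\le CVy^{-5/2}.\tag{14}$$
Since $(V-V')^+\le|A-\mathsf EA|$, part (c) follows.

**Step 2: Upper bound on the gain.** Shallow wins contribute at most $\varrho/y$ to $\mathsf EG$. Wins with $F_i\le y^{1/4}$ contribute at most $y^{-7/4}$. For the remaining wins, we claim that
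$$\mathsf E[F_i;\ i\text{ wins},\ R_i\ge r+1,\ F_i>y^{1/4}]\le\theta+Cy^{-c}.\tag{15}$$

If $f_i<y^{1/8}$, then (1) and (4) bound the left side by $y^{-1/4}\mathsf E[F_i^2;R_i\ge r+1]\le Cy^{-1/8}$.

If $f_i\ge y^{1/8}$, the event $R_i\ge r+2$ contributes at most $C(1+f_i)\pi_{r+2}(k_i)\le Cy^{-c}$. By (4), the event $R_i=r+1$ contributes at most
$$f(k_i+r+1)\,\pi_{r+1}(k_i)\prod_{j\ne i}(1-\pi_{r+1}(k_j))\le\theta+Cy^{-c}.$$

This proves (15). Divide it by $y(f_i+y)$ and sum over $i$, using $\sum_i(f_i+y)^{-1}\le(1+1/y)V$. Together with (14), this gives (a).

**Step 3: Lower bound on the gain.** Put $\underline V=A+\underline G$, where
$$\underline G=\sum_i\mathbf 1\Big\{R_i>r\ge\max_{j\ne i}R_j\Big\}\frac{f_i}{y(f_i+y)}\le G.$$
The $i$th event has probability at least $\pi_{r+1}(k_i)\,\theta/b$. Treating $f_i\ge y^{1/4}$ and $f_i<y^{1/4}$ separately in (4) gives
$$\pi_{r+1}(k_i)f_i\ge b-Cy^{-c}-Cy^{1/4}\pi_{r+1}(k_i).$$
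Since $\theta\sum_i\pi_{r+1}(k_i)\le b$, it follows that
$$\mathsf E\underline G\ge(\theta-Cy^{-c})V/y-Cy^{-7/4}.$$
With (14), this proves the bound on the mean in (b) for large $y$. For bounded $y$, it follows from $\mathsf E\underline V\ge V$ after enlarging the constant in $\eta_y$.

Moreover, $\mathsf E\underline G^2\le\mathsf E\underline G/y\le CV/y^2$. With (14), this gives the bound on the variance.

**Step 4: Higher moments.** We have $V'\le2V+1/y$, and (14) gives $\mathsf E(V'-V)^2\le C(1+V^2)/y^2$. By Taylor's formula and (a),
$$\mathsf EV'^p\le\Big(1+\frac{p\theta}y+Cy^{-1-c}\Big)V^p+\frac{CV^{p-1}\varrho}y+\frac{CV^{p-1}}{y^{7/4}}+\frac{C(V+1/y)^{p-2}(1+V^2)}{y^2}.$$
By (3) and (5), $V^{p-1}\varrho\le Cy^{-(p-1)\sigma}\mu^{p-1}e^{-\mu/2}\le Cy^{-(p-1)\sigma}$.

If $V\ge y^{-1/2+1/(4p)}$, the last two terms are at most $Cy^{-1-c}V^p$. Otherwise they are at most $Cy^{-1-(p-1)/2}$. Since $\sigma\le1/2$, part (d) follows. ∎
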